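\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\err}{\mathcal L_{\cD}}
\newcommand{\BDS}{\operatorname{BDS}}
\newcommand{\lost}{\operatorname{lost}}
\newcommand{\mB}{\mathbf m^{B}_{\cH}}

\title{PAC Learning with Bandit Feedback:\\ A Short Proof via Rank--Nullity}
\author{Claude}
\date{Autonomous unpublished manuscript}

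\begin{document}
\maketitle

\begin{abstract}
Hanneke, Meng, Moran, and Shaeiri proved that a non-trivial concept class $\cH$ has realizable PAC sample complexity $\widetilde\Theta(\BDS(\cH)/\epsilon)$ under bandit feedback, where $\BDS$ is the bandit DS dimension. Their upper bound rests on a sharp Sauer lemma, orientations of one-inclusion hypergraphs, and a martingale theorem.

We give a short, self-contained proof that uses none of these tools. We keep their scheme of shrinking lists, and obtain each list from a halving rule. The quantity being halved is a sum of dimensions of vector spaces whose nonzero elements are supported on pseudo-boxes. One application of rank--nullity shows that the lists are short.

In an appendix, rank--nullity also gives a short proof of Pabbaraju's density theorem. This yields a self-contained derivation of the best known logarithmic factors.
\end{abstract}

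\section{Introduction}

In multiclass PAC learning with bandit feedback, the learner has to discover its training labels by guessing. Each round presents a random instance, the learner names one label, and it is told only whether that label is right. After the last round it must output a classifier with small error. The model is due to Daniely, Sabato, Ben-David, and Shalev-Shwartz~\cite{DSBS}, whose upper and lower bounds for the realizable case differ by roughly the number of labels.

Hanneke, Meng, Moran, and Shaeiri~\cite{HMMS} closed this gap up to logarithmic factors by introducing the bandit DS dimension. Their lower bound comes directly from the definition of the dimension. Their upper bound reaches that definition through a much longer chain, which involves two other families of dimensions and several substantial theorems on full-information learning. This suggests the following question:

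\begin{center}
\textit{Can the absence of large pseudo-boxes be turned directly into a bandit learner?}
\end{center}

\subsection{Overview of the Main Results}

We show that it can, and obtain a new proof of the main theorem of~\cite{HMMS}. A \emph{pseudo-box} is a finite set of label vectors in which the $i$th coordinate of every vector can be changed in at least $N_i$ ways without leaving the set. The bandit DS dimension $\BDS(\cH)$ is the largest value of $\sum_iN_i$ among pseudo-boxes realized by $\cH$. We write $\mB$ for the sample complexity and $K$ for the largest number of labels that $\cH$ uses at one instance. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[{\cite[Theorem 1.1]{HMMS}}]\label{thm:main}
For every non-trivial class $\cH\subseteq\cY^\cX$ with $\BDS(\cH)<\infty$ and all $\epsilon,\delta\in(0,1/16]$,
\[
\mB(\epsilon,\delta)\in\widetilde\Theta\left(\frac{\BDS(\cH)}{\epsilon}\right),
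\]
where the suppressed factors are polylogarithmic in $K$, $1/\epsilon$, and $1/\delta$.
\end{theorem}

Section~\ref{sec:main} contains the whole proof. The only outside facts it uses are rank--nullity and the inequalities of Markov and Hoeffding.

That proof spends a factor $\log(1/\epsilon)$ and a factor $\log(1/\delta)$ on the dimension term. Theorem~\ref{thm:main} allows both, but the explicit estimate in~\cite{HMMS} avoids them. To recover that estimate too, Appendix~\ref{app} changes the list rule and proves from scratch the stronger bound of Zhang, Yang, and Wang~\cite{ZYW}. The appendix is not needed for Theorem~\ref{thm:main}. We claim no new bounds; our contribution is the proofs.

\subsection{Overview of the Techniques}

\textbf{Shrinking lists.}
The outer loop is the \textsc{ListCascade} scheme of~\cite{HMMS}. The learner keeps a list of candidate labels at each instance and guesses uniformly from it. In the epoch at scale $\ell$, it passes from lists of at most $4\ell$ labels to lists of fewer than $2\ell$. A true label that is in the old list is guessed with probability at least $1/(4\ell)$. We therefore need a list rule that misses only $\widetilde O(\BDS(\cH)/\ell)$ of the correctly guessed examples.

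\medskip\noindent\textbf{Dimension as a potential.}
Consider the real functions on the label vectors of a class that are orthogonal, along each axis-parallel line, to all polynomials of degree less than $\ell$. The support of a nonzero such function is a pseudo-box with all $N_i=\ell$, so it has at most $\BDS(\cH)/\ell$ coordinates. Our potential adds up the \emph{dimensions} of these function spaces over all subsequences of the instances yet to be processed. Now split the class according to the label of the current instance. By rank--nullity, the potentials of the parts sum to at most $\ell$ times the potential of the whole. Hence fewer than $2\ell$ labels keep more than half of the potential. These labels form the new list, and every miss halves the potential.

\medskip\noindent\textbf{What this replaces.}
The upper bound in~\cite{HMMS} has five steps besides the cascade:
\begin{enumerate}
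\item the sharp Sauer lemma of~\cite{Sauer};
\item a comparison of the list exponential dimension with the list DS dimension;
\item an orientation bound for one-inclusion hypergraphs in terms of the former;
\item the conversion of leave-one-out bounds to PAC bounds from~\cite{ACSZ};
\item an analysis of the number and the conditional law of the correctly guessed examples.
\end{enumerate}
The potential replaces the first three. We avoid the last two by working in expectation over all rounds, successful or not, and taking a single vote at the end.

\medskip\noindent\textbf{Lower bound.}
We use the pseudo-box distribution of~\cite{HMMS}, and observe that it also gives the confidence term, so that their second construction can be dropped.

\section{Related Work}

\paragraph{Bandit and list learning.}
The DS dimension was defined in~\cite{DS} and shown to characterize multiclass learnability in~\cite{BCDMY}; the list version is due to~\cite{CP}. Pabbaraju~\cite{Pab} bounded one-inclusion density by these dimensions, using the polynomial spanning lemma that underlies~\cite{Sauer}. Zhang, Yang, and Wang~\cite{ZYW} combined his theorem with \textsc{ListCascade} to obtain the best general upper bound we know. Their route shortens steps 1--3, but still relies on the spanning lemma, a density bound, an orientation, and steps 4 and 5. Hutton, Melrod, and Shao~\cite{HMS} extended the lower bound to subset queries. Like theirs, our lower bound uses an estimate that is linear in the number of visits to an instance.

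\paragraph{Halving.}
Halving is a classical method in online learning~\cite{Lit}. Potentials that count shattered subsets were used to disambiguate partial classes~\cite{AHHM}, and in multiclass and list transductive online learning~\cite{HRSS,HS}. They go back to Pajor's form of the Sauer lemma~\cite{Paj}. Our list rule follows this pattern. What is new is to weight each subset by the dimension of a vector space, which makes the recursion work for pseudo-boxes. Returning the predictor of a random round is a standard online-to-batch step~\cite{HW}.

\paragraph{Linear algebra.}
The connection between polynomials of degree less than $\ell$ and pseudo-cubes was discovered in~\cite{Sauer}, and our function spaces are dual to the polynomial spaces used there. For $\ell=1$ they are close to the null designs of Frankl and Pach~\cite{FP} and to the even pseudo-cubes of Li~\cite{Li}, who uses them to prove a spanning theorem and then a density bound.

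\section{Preliminaries}\label{sec:prelim}

Let $\cH\subseteq\cY^\cX$ be a concept class. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. As in~\cite{HMMS}, all prediction rules are assumed measurable. The \emph{error} of $h:\cX\to\cY$ under a distribution $\cD$ on $\cX\times\cY$ is $\err(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$, and $\cD$ is \emph{realizable} if some $h^\star\in\cH$ has error zero.

In round $t$, an independent example $(x_t,y_t)\sim\cD$ is drawn. The learner sees $x_t$, guesses a label $\hat y_t$, and learns whether $\hat y_t=y_t$. If so, we call the example \emph{confirmed}.

\begin{definition}[Sample complexity]
$\mB(\epsilon,\delta)$ is the least $m$ for which some randomized learner, after $m$ rounds, outputs a hypothesis $\hat h$ with $\Pr[\err(\hat h)>\epsilon]\le\delta$ under every realizable $\cD$.
\end{definition}

For $V\subseteq\cH$ and a sequence $T=(u_1,\dots,u_k)$ of instances, possibly with repetitions, put
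\[
V|_T=\{(h(u_1),\dots,h(u_k)):h\in V\},\qquad V[x,y]=\{h\in V:h(x)=y\}.
\]
We write $(x,T)$ for $T$ with $x$ prepended. Two vectors are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. An \emph{$i$-line} consists of a vector and all of its $i$-neighbors.

\begin{definition}[Bandit DS dimension~\cite{HMMS}]
A \emph{pseudo-box} with multiplicities $N_1,\dots,N_d\ge1$ is a finite nonempty set $F\subseteq\cY^d$ in which each vector has at least $N_i$ distinct $i$-neighbors, for each $i\in[d]$. The dimension $\BDS(\cH)$ is the supremum of $\sum_iN_i$ over all pseudo-boxes contained in some $\cH|_T$, or $0$ if there are none. The class is \emph{non-trivial} if this supremum is finite and is attained with $d\ge2$.
\end{definition}

Throughout, $B=\BDS(\cH)$ satisfies $1\le B<\infty$, and $K=\sup_x|\{h(x):h\in\cH\}|$. Any $r\ge2$ labels used at one instance form a pseudo-box with $N_1=r-1$, so $2\le K\le B+1$. Renaming the labels separately at each instance changes neither the pseudo-boxes nor the feedback. For the upper bounds we may therefore assume that $\cY=[K]$.

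A \emph{list predictor of size $L$} assigns to each $x$ a set $\mu(x)$ of at most $L$ labels. The mass lost in passing from a list predictor $\mu$ to another one $\nu$ is
\[
\lost(\mu,\nu)=\Pr_{(x,y)\sim\cD}[\,y\in\mu(x)\setminus\nu(x)\,].
\]

\section{Algorithm and Analysis}\label{sec:main}

Theorem~\ref{thm:main} is the combination of the next two statements.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\epsilon,\delta\in(0,1)$,
\[
\mB(\epsilon,\delta)=O\left(\frac B\epsilon\,(\log K)^2\,\log\frac K\epsilon\,\log\frac2\delta\right).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\cH$ is non-trivial and $\epsilon,\delta\in(0,1/16]$, then
\[
\mB(\epsilon,\delta)\ge\frac{B+\log(1/\delta)}{96\,\epsilon}.
\]
\end{theorem}

The learner is built from the following potential.

\begin{definition}[Balanced functions and the potential]
Let $1\le\ell<K$ be an integer. A function $f:[K]^k\to\RR$ is \emph{balanced in direction $i$} if
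\[
\sum_{v\in\Gamma}v_i^{\,a}f(v)=0\qquad\text{for every $i$-line $\Gamma$ and every }a=0,\dots,\ell-1.
\]
For $V\subseteq\cH$ and $T\in\cX^k$, let $Z_\ell(V,T)$ be the vector space of functions on $[K]^k$ that vanish outside $V|_T$ and are balanced in all $k$ directions. Let $z_\ell(V,T)$ be its dimension. For $U\in\cX^n$, define
\[
\Phi_\ell(V,U)=\sum_Tz_\ell(V,T),
\]
where $T$ runs over the $2^n$ subsequences of $U$, one for each set of positions.
\end{definition}

The empty subsequence contributes $1$ whenever $V\ne\emptyset$. Shrinking $V$ or deleting entries of $U$ cannot increase $\Phi_\ell(V,U)$.

\begin{algorithm}[ht]
\caption{\textsc{ListCascade} with a halving rule}\label{alg}
\textbf{Input:} An epoch length $n$.\qquad\textbf{Output:} A hypothesis $\hat h$.
\begin{algorithmic}[1]
\State Let $J=\lceil\log K\rceil$ and $\mu_0\equiv[K]$.
\For{epoch $j=1,\dots,J$}
  \State Let $\ell=2^{J-j}$ and $V_0=\cH$.
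  \For{$t=1,\dots,n$}
    \State Receive a fresh $x_t$ and guess $\hat y_t$ uniformly from $\mu_{j-1}(x_t)$ (guess $1$ if it is empty).
    \State Let $V_t=V_{t-1}[x_t,\hat y_t]$ if the guess is right, and $V_t=V_{t-1}$ otherwise.
  \EndFor
  \State Draw $\tau$ uniformly from $[n]$ and let $\mu_j=\nu_\tau$, as defined in \eqref{eq:list}.
\EndFor
\State Let $\hat h(x)$ be the label in $\mu_J(x)$, or $1$ if there is none.
\end{algorithmic}
\end{algorithm}

Within an epoch of Algorithm~\ref{alg}, write $U_t=(x_{t+1},\dots,x_n)$. The candidate lists are
\begin{equation}\label{eq:list}
\nu_t(x)=\Bigl\{y\in[K]:\ \Phi_\ell\bigl(V_{t-1}[x,y],\,U_t\bigr)>\tfrac12\,\Phi_\ell\bigl(V_{t-1},\,(x,U_t)\bigr)\Bigr\}.
\end{equation}
They are formed only after the epoch has ended, when $U_t$ is known to the learner.

\subsection{Proof of Theorem~\ref{thm:upper}}

We first relate balanced functions to pseudo-boxes. This is where the bandit DS dimension enters.

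\begin{lemma}[The potential starts small]\label{lem:small}
\textup{(a)} If $f$ is balanced in direction $i$, then each point of its support has at least $\ell$ distinct $i$-neighbors in the support.

\textup{(b)} If $U\in\cX^n$ and $n\ge B$, then $\log\Phi_\ell(\cH,U)\le(B/\ell)\log(eK^2n/B)$.
\end{lemma}

\begin{proof}
(a) Suppose that a point $v$ of the support has fewer such neighbors. Some polynomial $p$ of degree less than $\ell$ vanishes at their $i$th coordinates but not at $v_i$. The sum of $p(w_i)f(w)$ over the $i$-line through $v$ then has exactly one nonzero term, contradicting balance.

(b) By (a), the support of a nonzero $f\in Z_\ell(\cH,T)$ is a pseudo-box with all multiplicities $\ell$. Thus $z_\ell(\cH,T)=0$ when $\ell|T|>B$, and always $z_\ell(\cH,T)\le K^{|T|}$. With $\theta=B/(\ell Kn)\le1$,
\[
\Phi_\ell(\cH,U)\le\sum_{k\le B/\ell}\binom nkK^k\le\theta^{-B/\ell}(1+\theta K)^n\le(e/\theta)^{B/\ell}\le(eK^2n/B)^{B/\ell}.\qedhere
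\]
\end{proof}

The next lemma is the key step.

\begin{lemma}[Splitting the potential]\label{lem:split}
For every $V\subseteq\cH$, instance $x$, and finite sequence $U$,
\[
\sum_{y\in[K]}\Phi_\ell\bigl(V[x,y],U\bigr)\le\ell\cdot\Phi_\ell\bigl(V,(x,U)\bigr).
\]
\end{lemma}

\begin{proof}
Fix a subsequence $T$ of $U$. Each $Z_\ell(V[x,y],T)$ is a subspace of $Z_\ell(V,T)$, so there is a linear map
\[
\prod_{y\in[K]}Z_\ell(V[x,y],T)\longrightarrow Z_\ell(V,T)^\ell,\qquad
(f_y)_{y}\longmapsto\Bigl(\sum_yy^af_y\Bigr)_{0\le a<\ell}.
\]
View a tuple $(f_y)_y$ as one function $f(y,v)=f_y(v)$. This function vanishes outside $V|_{(x,T)}$ and is balanced in all the directions of $T$. If the tuple is in the kernel, then $f$ is balanced in the first direction too, so $f\in Z_\ell(V,(x,T))$. By rank--nullity,
\begin{equation}\label{eq:rank}
\sum_{y}z_\ell\bigl(V[x,y],T\bigr)\le\ell\,z_\ell(V,T)+z_\ell\bigl(V,(x,T)\bigr).
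\end{equation}
Now sum over $T$. The sequences $T$ and $(x,T)$ together run over the subsequences of $(x,U)$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $\cD$ be realizable and $n\ge B$. In epoch $j$, with $\ell=2^{J-j}$, the predictor $\mu_j$ has size $2\ell-1$, and
\[
\EE\,\lost(\mu_{j-1},\mu_j)\le\frac{4B}{n}\log\frac{eK^2n}{B}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, fewer than $2\ell$ labels satisfy the inequality in \eqref{eq:list}. This gives the size bound in every epoch. In particular $\mu_{j-1}$ has size $4\ell$; for $j=1$ this holds because $K\le2^J$.

Put $\phi_t=\Phi_\ell(V_t,U_t)$. Almost surely $h^\star\in V_n$, so $\phi_0\ge\phi_1\ge\dots\ge\phi_n=1$. Call round $t$ a \emph{miss} if $\hat y_t=y_t\notin\nu_t(x_t)$. In a miss, $V_t=V_{t-1}[x_t,y_t]$, and \eqref{eq:list} says that $\phi_t\le\phi_{t-1}/2$. Hence there are at most $\log\phi_0$ misses.

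Condition on the earlier epochs. The rounds $(x_t,y_t,\hat y_t)$ of this epoch are then independent, and the predictor $\nu_t$ is determined by the rounds other than $t$. Each label in $\mu_{j-1}(x_t)$ is guessed with probability at least $1/(4\ell)$, so
\[
\Pr[\text{round $t$ is a miss}]\ge\frac1{4\ell}\,\EE\,\lost(\mu_{j-1},\nu_t).
\]
Averaging over $t$ gives $\EE\,\lost(\mu_{j-1},\nu_\tau)\le(4\ell/n)\,\EE\log\phi_0$. Apply Lemma~\ref{lem:small}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The list $\mu_0(x)$ contains every label and $\mu_J(x)$ contains at most one. If $\hat h(x)\ne y$, then some epoch has dropped $y$, so
\begin{equation}\label{eq:sum}
\err(\hat h)\le\sum_{j=1}^J\lost(\mu_{j-1},\mu_j).
\end{equation}
Let $q=K/\epsilon\ge2$, $s=\lceil2^{12}J\log(q)/\epsilon\rceil$, and $n=Bs$. Then $s\le2^{13}q^2$ and $eK^2s\le q^{19}$. By Lemma~\ref{lem:epoch},
\[
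\EE\,\err(\hat h)\le\frac{4J\cdot19\log q}{s}\le\frac\epsilon{32}.
\]

Run the algorithm independently $R=\lceil32\ln(1/\delta)\rceil$ times and output the pointwise plurality vote. Call a run \emph{good} if its error is at most $\epsilon/4$. By Markov's inequality, each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3R/4$ runs are good, except with probability $e^{-R/32}\le\delta$. Wherever the vote is wrong, at least $R/2$ runs are wrong, and hence at least $R/4$ good runs are. The error of the vote is therefore at most $(4/R)\cdot R\cdot\epsilon/4=\epsilon$. The number of rounds is $RJBs$, as claimed.
\end{proof}

\begin{remark}
Inequality \eqref{eq:rank} explains why the Sauer lemma of~\cite{Sauer} is not needed: it implies that lemma. Induction on the length $n$ of $U$ turns \eqref{eq:rank} into $\bigl|V|_U\bigr|\le\sum_T\ell^{\,n-|T|}z_\ell(V,T)$. The functions on $[K]^k$ that are balanced in all directions form the $k$th tensor power of a space of dimension $K-\ell$. So if no pseudo-box of $V$ with all multiplicities $\ell$ has more than $d$ coordinates, then $\bigl|V|_U\bigr|\le\sum_{k\le d}\binom nk(K-\ell)^k\ell^{\,n-k}$.
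\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take a pseudo-box $F\subseteq\cH|_{(u_1,\dots,u_d)}$ with $d\ge2$ and $\sum_iN_i=B$. The instances $u_i$ are distinct, because each coordinate can be changed on its own. Let $N_1$ be the smallest multiplicity, so that $M=\sum_{i\ge2}N_i\ge B/2$. Give $u_1$ mass $1-8\epsilon$, give $u_i$ mass $8\epsilon N_i/M$ for $i\ge2$, and label the instances by a uniformly random $v\in F$. Consider an $(\epsilon,\delta)$-learner that uses $m$ rounds, and let $c_i$ be the number of rounds that show $u_i$.

Fix $i\ge2$. Condition on the sequence of instances, the learner's randomness, and all coordinates of $v$ except $v_i$. Then $v_i$ is uniform on at least $N_i+1$ labels. Simulate the learner, rejecting every guess at $u_i$ and answering truthfully elsewhere. Counting its final prediction, it names at most $c_i+1$ labels at $u_i$. If $v_i$ is none of them, the simulation is the true run and $\hat h(u_i)\ne v_i$. Thus
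\[
\Pr[\hat h(u_i)\ne v_i\mid\text{the instances}]\ge\frac{N_i-c_i}{N_i+1}.
\]

Let $A$ be an event determined by the instances, with $\EE[c_i\mid A]\le N_i/2$ for all $i\ge2$. Given $A$, each of $u_2,\dots,u_d$ is misclassified with probability at least $1/4$. The misclassified mass on these points is at most $8\epsilon$ and has conditional mean at least $2\epsilon$, so it exceeds $\epsilon$ with conditional probability at least $1/7$. The learner's guarantee holds for every $v$, and therefore $\delta\ge\Pr[A]/7$.

If $32\epsilon m\le B$, then $\EE c_i=8\epsilon mN_i/M\le N_i/2$, and the sure event gives $\delta\ge1/7$, which is false. So $32\epsilon m>B$. Next, let $A$ be the event that only $u_1$ appears. Since $8\epsilon\le1/2$, we get $\delta\ge(1-8\epsilon)^m/7\ge2^{-16\epsilon m-3}$. As $\log(1/\delta)\ge4$, this gives $64\epsilon m\ge\log(1/\delta)$. Add the two inequalities.
\end{proof}

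\section{Conclusion and Future Directions}

The upper bound in terms of the bandit DS dimension follows from two facts about balanced functions: their supports are pseudo-boxes, and their dimensions obey \eqref{eq:rank}. It would be interesting to know whether the same potential supports a learner without epochs, or extends to the subset queries of~\cite{HMS}. We also do not know whether the factor $(\log K)^2$ in Theorem~\ref{thm:refined} can be removed.

\appendix

\section{Sharper Logarithmic Factors}\label{app}

The following bound implies the explicit estimate of~\cite{HMMS}, in which the numerator is $B(\log K)^3+K\log K\log(2\log(K)/\delta)$.

\begin{theorem}[Refined upper bound~\cite{ZYW}]\label{thm:refined}
For all $\epsilon,\delta\in(0,1)$,
\[
\mB(\epsilon,\delta)=O\left(\frac{B(\log K)^2+K\log(2/\delta)}{\epsilon}\right).
\]
\end{theorem}

For $K=2$ this is the optimal PAC bound for VC classes, and to reach it we use one-inclusion lists, as~\cite{HMMS,ZYW} do. The main input is Pabbaraju's density theorem, for which we give a new proof. It needs no spanning lemma and no monomial basis. It can be read as a version for subspaces of the induction of Haussler, Littlestone, and Warmuth~\cite{HLW}. Fix an integer $1\le\ell<K$.

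\begin{lemma}[Density~\cite{Pab}]\label{lem:density}
If $U\in\cX^n$ and $\emptyset\ne F\subseteq\cH|_U$, then
\[
\sum_\Gamma\max\{|\Gamma\cap F|-\ell,\,0\}\le\frac B\ell\,|F|,
\]
where $\Gamma$ runs over the lines of $[K]^n$ in all directions.
\end{lemma}

\begin{proof}
Let $P_i$ act on functions $[K]^n\to\RR$ by projecting orthogonally, on each $i$-line, onto the polynomials of degree less than $\ell$. These projections commute, since they act on different tensor factors, and $\ker P_i$ consists of the functions balanced in direction $i$. For a subspace $W$, put
\[
\kappa(W)=\sum_{k=1}^n\dim(W\cap\ker P_k).
\]
Start with the space $W$ of all functions that vanish outside $F$. It has dimension $|F|$. Balance imposes $\ell$ equations per line, so $\kappa(W)$ is at least the left side of the lemma.

For any nonzero subspace $W$ and any $i$, let $W'=W\cap\ker P_i$ and $W''=P_iW$. The operator $P_i$ maps $W\cap\ker P_k$ into $W''\cap\ker P_k$, with kernel $W'\cap\ker P_k$. Rank--nullity gives
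\[
\dim W=\dim W'+\dim W'',\qquad\kappa(W)\le\kappa(W')+\kappa(W'').
\]
We can therefore replace $W$ by a nonzero one of $W',W''$ without decreasing $\kappa(W)/\dim W$. Do so for $i=1,\dots,n$ in turn, and let $I$ be the set of steps at which $W'$ was chosen. By commutativity, $P_i$ vanishes on the final space if $i\in I$, and is the identity on it otherwise. The final ratio is thus $|I|$, and it remains to show that $\ell|I|\le B$.

Take a nonzero $f$ in the final space. We applied only operators $P_i$ with $i\notin I$, and these preserve the property of vanishing outside $\{v:v|_I\in F|_I\}$. So the support of $f$, restricted to the coordinates in $I$, lies in $F|_I$. By Lemma~\ref{lem:small}(a), it is a pseudo-box with all multiplicities $\ell$.
\end{proof}

A greedy ordering, as in~\cite{DS}, turns density into a list rule.

\begin{lemma}[Leave-one-out lists]\label{lem:loo}
To each finite set $S$ of examples consistent with $\cH$ one can assign a list predictor $\lambda_S$ of size $2\ell-1$ such that all $(x,y)\in S$ satisfy $y\in\lambda_S(x)$, and at most $2B/\ell$ of them satisfy $y\notin\lambda_{S\setminus\{(x,y)\}}(x)$.
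\end{lemma}

\begin{proof}
Call a line $\Gamma$ \emph{heavy} for $F$ if $|\Gamma\cap F|\ge2\ell$. In that case $|\Gamma\cap F|\le2(|\Gamma\cap F|-\ell)$. By Lemma~\ref{lem:density}, every nonempty $F\subseteq\cH|_U$ has a point on at most $2B/\ell$ heavy lines. For each finite set $U\subseteq\cX$, fix an order on $\cH|_U$ by placing such a point last, removing it, and repeating.

To define $\lambda_S(x)$, let $U$ consist of $x$ and the instances of $S$. Take the first $2\ell-1$ members of $\cH|_U$ that agree with $S$, or all of them if there are fewer, and list their labels at $x$. The first claim is clear. For the second, note that $U$ is the same whichever example is left out. The label vector of $S$ is passed over only if it has at least $2\ell-1$ predecessors on the corresponding line. That line was heavy when the vector was removed.
\end{proof}

We now modify an epoch. Guess from the current predictor $\mu$ for $2n$ rounds, as in Algorithm~\ref{alg}. Let $S_t$ be the set of examples confirmed in the first $t$ rounds, and let $\nu_t=\lambda_{S_{t-1}}$. Following~\cite{HMZ}, let $\mu'(x)$ consist of the labels that appear in more than half of $\nu_{n+1}(x),\dots,\nu_{2n}(x)$. Counting votes shows that $\mu'$ has size $4\ell-3$. The next proof is the backward and forward argument of~\cite{ACSZ}, applied directly to the bandit rounds.

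\begin{lemma}[One modified epoch]\label{lem:epoch2}
If $\cD$ is realizable, $\mu$ has size $8\ell$, and $\gamma\in(0,1)$, then with probability at least $1-\gamma$,
\[
\lost(\mu,\mu')\le\frac{64\,(B+\ell\ln(1/\gamma))}{n}.
\]
\end{lemma}

\begin{proof}
Let $\xi_t$ be the indicator of $\hat y_t=y_t\notin\nu_t(x_t)$, let $p_t$ be its mean given the earlier rounds, and let $d=2B/\ell$. Throughout, $n<t\le2n$.

A uniformly random permutation of the first $t$ rounds preserves the joint law and leaves $\xi_{t+1},\dots,\xi_{2n}$ unchanged. By Lemma~\ref{lem:loo}, it makes $\xi_t=1$ with probability at most $d/t$. Hence $\EE[\xi_t\mid\xi_{t+1},\dots,\xi_{2n}]\le d/n$. Also, the mean of $2^{-\xi_t}$ given the earlier rounds is $1-p_t/2\le e^{-p_t/2}$. Iterating each of these bounds gives
\[
\EE\,2^{\sum_t\xi_t}\le(1+d/n)^n\le e^d,\qquad\EE\bigl[2^{-\sum_t\xi_t}e^{\sum_tp_t/2}\bigr]\le1.
\]
By Cauchy--Schwarz, $\EE\,e^{\sum_tp_t/4}\le e^{d/2}$. By Markov's inequality, $\sum_tp_t\le2d+4\ln(1/\gamma)$ with probability at least $1-\gamma$. Finally, a label outside $\mu'(x)$ is absent from at least half of the lists, so
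\[
\lost(\mu,\mu')\le\frac2n\sum_t\lost(\mu,\nu_t)\le\frac{16\ell}n\sum_tp_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Start from $\mu_0\equiv[K]$ and run $J=\lceil\log K\rceil$ modified epochs. As in~\cite{ZYW}, we share the error and the failure probability unequally. In epoch $j$, use
\[
\ell_j=2^{J-j},\quad\gamma_j=\frac\delta{2^j},\quad\epsilon_j=\frac\epsilon2\left(\frac1J+\frac1{j(j+1)}\right),\quad n_j=\left\lceil\frac{64\,(B+\ell_j\ln(1/\gamma_j))}{\epsilon_j}\right\rceil.
\]
The predictor entering epoch $j$ has size $8\ell_j$, and the last predictor has size $1$; it defines $\hat h$ as before. Since $\sum_j\gamma_j\le\delta$ and $\sum_j\epsilon_j\le\epsilon$, Lemma~\ref{lem:epoch2} and \eqref{eq:sum} give $\err(\hat h)\le\epsilon$ with probability at least $1-\delta$. The number of rounds is
\[
\sum_{j=1}^J2n_j\le2J+\frac{256}\epsilon\left(BJ^2+2K\sum_{j\ge1}\frac{j(j+1)}{2^j}\ln\frac{2^j}\delta\right)=O\left(\frac{B(\log K)^2+K\log(2/\delta)}\epsilon\right).\qedhere
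\]
\end{proof}

\end{document}
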